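# Random Detectors Are Asymptotically Optimal for Negative Selection on Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative selection algorithm covers a string space $\Sigma^\ell$ with detectors that match no string of a self-set $S$. If one detector matches a fraction $p$ of the space, about $\ln(1/\varphi)/p$ independent random detectors leave a fraction $\varphi$ unmatched. The counting lower bound is only $(1-\varphi)/p$, and several algorithms try to exploit this gap by placing detectors carefully. We prove that for $r$-contiguous detectors the asymptotic gain is zero. As $t=\min(r,\ell-r)$ grows, *every* set of $N$ detectors misses a fraction of at least $e^{-Np}-o(1)$ of all strings. It follows that, when $p\to0$, the smallest repertoire with a fixed failure rate $\varphi$ has size $(1+o(1))\ln(1/\varphi)/p$ for every self-set of size $O(|\Sigma|^r/t)$. Perfect coverage behaves differently. Its cost lies between $|\Sigma|^r/t^{1-\Omega(1)}$ and $|\Sigma|^r/t^{1/2-o(1)}$, which for $\ell=2r$ is polynomially more than the counting bound and polynomially less than random generation needs.

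*Key words:* negative selection, $r$-contiguous detectors, repertoire size, artificial immune systems, covering problems

## 1. Introduction

The immune system assembles its receptors at random and removes those that react to the host. This seems wasteful, because random receptors overlap: some pathogens are recognized many times and others not at all. A computer is free to arrange its detectors as it likes, and one expects a good arrangement to save many of them.

Negative selection algorithms [1] give this expectation a precise form. Detectors and data are strings of length $\ell$ over an alphabet $\Sigma$ of size $\sigma\ge2$. Under the *$r$-contiguous rule* [2], two strings match if they agree in $r$ consecutive positions. Given a self-set $S$, the algorithm chooses a *repertoire* $D$ of detectors that match no string of $S$. Its *failure rate* $\mathrm{fail}(D)$ is the fraction of $\Sigma^\ell$ matched by no member of $D$. A single detector matches a fraction of about
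$$p=\sigma^{-r}\bigl(1+(\ell-r)(1-1/\sigma)\bigr),$$
so $N$ independent uniform detectors have an expected failure rate of about $e^{-Np}$. Detectors without any overlap would achieve $1-Np$. For a detection rate of 99%, the resulting repertoire sizes differ by a factor of more than four. How many detectors are really needed?

### 1.1. Contribution of This Paper

Let $t=\min(r,\ell-r)$. Our main result is that
$$\mathrm{fail}(D)\ \ge\ e^{-|D|p}-o(1)\qquad(t\to\infty)$$
for every repertoire $D$, uniformly in all other parameters. Thus no method of generating detectors, however slow, asymptotically improves on the failure rate of independent ones.

We prove a stronger form of this inequality, in which the error lies in the exponent (Theorem 4.1). Applied to the self-set, that form also yields a matching upper bound. This determines the optimal repertoire size, including its leading constant, for all self-sets of size $O(\sigma^r/t)$ (Theorem 4.4). If $|S|p$ is bounded, a simple randomized generator attains the optimum in time $O(\ell r)$ per detector (Theorem 4.5).

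We also improve both bounds on the size of a *complete* repertoire, which has failure rate zero, by a power of $t$ (Theorem 5.1). Table 1 summarizes the results.

| failure rate | bound | earlier or standard | present paper |
|---|---|---|---|
| fixed $\varphi>0$ | lower | $(1-\varphi)/p$ [4, 5] | $(1-o(1))\ln(1/\varphi)/p$ for every $S$ |
| fixed $\varphi>0$ | upper | $\ln(1/\varphi)/p$, assuming independence [1] | $(1+o(1))\ln(1/\varphi)/p$ for every $S$ of size $O(\sigma^r/t)$ |
| $0$ | lower | $\Omega(\sigma^r/t)$ | $\Omega(\sigma^r/t^{\alpha})$ with $\alpha<1$ |
| $0$ | upper | $\sigma^r$ | $O(\sigma^r t^{-1/2}\ln^{3/2}t)$ |

Table 1: Bounds on the size of a smallest repertoire. The second row assumes $p\to0$, and the last two rows concern the empty self-set.

### 1.2. Related Work on Repertoire Size

Forrest et al. [1] obtained the estimate $\ln(1/\varphi)/p$ by treating detectors as independent. D'haeseleer et al. [4, 5] gave the counting bound and a greedy algorithm that spreads detectors apart. Further generators are due to Wierzchoń [6] and Ayara et al. [7]. Elberfeld and Textor [3] showed that the repertoire of *all* admissible detectors can be simulated by an automaton built in time $O(|S|\ell r|\Sigma|)$; see also [8]. They name the unknown number of required detectors as one of the difficulties of negative selection. Their construction bypasses this question, and we address it directly.

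Since matching is symmetric, a complete repertoire is the same thing as a self-set that admits no detector. Stibor [9] studied the existence of detectors. The standard bound $\Omega(\sigma^r/t)$ follows from counting and the Lovász local lemma [10]. In other geometries, Mayer et al. [11] studied optimal repertoires for continuous models of recognition, and Erdős, Few and Rogers [12] studied unavoidable overlap among Euclidean balls.

Several of our tools have well-known origins. Section 3 uses an energy increment as in Szemerédi's regularity lemma [13] and a bisection argument familiar from maximal inequalities [14]. The construction in Section 5 detects a sign change, as do those of Mykkeltveit [15] and Knuth [16]. Its analysis adapts the cutting lemma for dyadic tilings [17, Theorem 1.1], [18, Lemma 3].

### 1.3. Organization of This Paper

Section 2 fixes the notation. Section 3 shows that, for a suitable block length, matches inside a block can rarely be predicted from one side of it. Section 4 uses this to construct many unmatched strings and derives the optimal repertoire size. Section 5 treats complete repertoires.

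## 2. Preliminaries

We write $[a,b]$ for an interval of integers and $x_+=\max(x,0)$. Constants in $O(\cdot)$ are absolute unless they come from a hypothesis on $|S|$.

### 2.1. Windows, Blocks, and Detectors

Put $n=\ell-r+1$. The *windows* are $W_c=[c,c+r-1]$ for $1\le c\le n$. The *overlaps* are $O_c=[c+1,c+r-1]$ for $0\le c\le n$. They satisfy
$$O_a\cap O_b\subseteq O_c\qquad(a\le c\le b).\tag{1}$$
An interval $I=[a,b]\subseteq[1,n]$ of window indices has the *span* $[a,b+r-1]$. It is a *block* if $|I|\le r-1$. The *core* of a block is $\mathrm{co}(I)=O_{a-1}\cap O_b$, and it lies in every window of $I$.

**Definition 2.1 (optimal repertoire size).** Two strings *match in $I$* if they agree on $W_c$ for some $c\in I$. They *match* if they match in $[1,n]$. The set $\mathrm{CONT}(S,r)$ consists of the strings that match no member of $S$. We let $\mathrm{opt}(S,\varphi)$ be the least size of a set $D\subseteq\mathrm{CONT}(S,r)$ with $\mathrm{fail}(D)\le\varphi$.

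Throughout, $m$ is a uniformly random string in $\Sigma^\ell$. If $m$ matches a fixed string $d$ in $I$, then they agree on the first window of $I$, or they agree on a later window $W_c$ and differ at position $c-1$. Hence
$$\Pr[m\text{ matches }d\text{ in }I]\le\sigma^{-r}\bigl(1+(|I|-1)(1-1/\sigma)\bigr).\tag{2}$$
Any two of the events just listed are disjoint or independent. So $m$ matches $d$ with probability between $p-p^2/2$ and $p$.

For the repertoire $D$ under consideration, we put
$$\varepsilon=|D|\sigma^{-r},\qquad\rho=\varepsilon(1-1/\sigma).$$
Then $\varepsilon\le2\rho$ and $\rho n\le|D|p$. Also, $p\ge t\sigma^{-r}/2$.

### 2.2. Conditional Expectations and Match Families

For functions of $m$, let $\langle F,F'\rangle=E[FF']$ and $\|F\|^2=E[F^2]$. For a set $X$ of positions, $E_X$ denotes expectation conditioned on the symbols of $m$ in $X$. These operators are orthogonal projections. We use the following consequences of independence without further comment.

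* $E_XE_Y=E_{X\cap Y}$. In particular, $E_YF=E_{X\cap Y}F$ if $F$ depends only on $X$.
* If $F$ and $F'$ depend only on $X$ and $X'$, respectively, and $X\cap X'\subseteq Y$, then $E_Y(FF')=E_YF\cdot E_YF'$.

Let $M=\sigma^{\ell-r}\mathbf 1[m\in D]$ and $M_X=E_XM$. Then $EM_X=\varepsilon$, and $M_{W_c}$ is the number of detectors that agree with $m$ on $W_c$. Thus the match counts of all windows are conditional expectations of a single function. This is the property of contiguous detectors on which our lower bounds rest.

**Definition 2.2 (match family).** A *match family* assigns to each block $I$ a $\{0,1\}$-valued function $U_I$ that depends only on the span of $I$. We require $U_{[c,c]}\le M_{W_c}$, and $U_I\le U_J+U_{J'}$ whenever $I$ is split into two blocks $J,J'$.

In the *standard family*, $U_I$ indicates that some detector matches $m$ in $I$. Every match family satisfies
$$E_{\mathrm{co}(I)}U_I\le|I|\,M_{\mathrm{co}(I)}.\tag{3}$$

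## 3. Predicting Matches from One Side

For the standard family and a block $I=[a,b]$, define
$$P_I=E_{O_{a-1}}U_I,\qquad Q_I=E_{O_b}U_I,\qquad\chi(I)=\|P_I\|^2+\|Q_I\|^2.$$
Trivially, $\chi(I)\le2EU_I\le2\varepsilon|I|$. We show that $\chi$ is much smaller at most scales. The *$L$-partition* of an interval cuts it, from the left, into blocks of length $L$ and at most one shorter block.

**Theorem 3.1.** *For every $\eta\in(0,1/10]$ there is a power of two $k=\eta^{-O(1)}$ such that the following holds with $t_0(\eta)=k^{k^4+1}$. Let $D$ be any repertoire, let $G\subseteq[1,n]$ be an interval, and suppose $r,|G|\ge t_0(\eta)$. For each $L\in\{k,k^2,\dots,k^{k^4}\}$, the $L$-partition of $G$ has at most $\eta|G|$ blocks. On average over these $L$, its blocks satisfy*
$$\sum_I\chi(I)\le\eta^7\rho|G|/54.$$

The main work lies in the following lemma. Condition (a) says that two sub-blocks rarely both contain a match. Condition (b) says that all sub-blocks use the detectors about equally efficiently. The parameters $A$ and $\alpha$ equal $1$ until Section 5.

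**Lemma 3.2.** *Let $k\ge2$ and $L$ be powers of two, let $A\ge1$, and let $3/4\le\alpha\le1$. Let the block $I$ consist of consecutive blocks $J_1,\dots,J_k$ of length $L$. Suppose that a match family satisfies*
$$E_{\mathrm{co}(J)}U_J\le A|J|^\alpha M_{\mathrm{co}(J)}\tag{4}$$
*for all blocks $J\subseteq I$ whose length is a power of two and at most $L$.*

*Fix the symbols of $m$ on $\mathrm{co}(I)$, and take all expectations over the remaining symbols. Write $J_i=[c_{i-1}+1,c_i]$ and*
$$E_i=E_{O_{c_i}},\qquad U_i=U_{J_i},\qquad Z=\sum_{i=1}^kU_i,\qquad B=kAL^\alpha M_{\mathrm{co}(I)}.$$
*Assume that*

(a) *$E(Z-1)_+\le k^{-3}B$, and*

(b) *for some number $g$, the errors $e_i=E\,|E_{\mathrm{co}(J_i)}U_i-gM_{\mathrm{co}(J_i)}|$ have sum at most $k^{-3/2}B$.*

*Then $\|E_qZ\|^2=O(k^{-1/8}B)$ for all $q\in[0,k]$.*

PROOF. Let $\varepsilon_0$ be the value of $M_{\mathrm{co}(I)}$. By (4) and (a),
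$$EU_i\le B/k,\qquad E[Z(Z-1)]\le k^{-2}B,\qquad\|Z\|^2\le2B.\tag{5}$$
The hypotheses are invariant under reversing all strings, so each estimate below has a mirror image.

*Bound the individual terms:* We first show that, for every $j$,
$$\sum_{i\le j}\|E_jU_i\|^2\le6B/\sqrt k.\tag{6}$$
For $c_0\le c\le c_j$, let $X_c=O_c\cap O_{c_j}$. These sets increase with $c$, so $M_{X_c}$ is a nonnegative martingale with mean $\varepsilon_0$.

Consider a block $J=[a,b]\subseteq[c_0+1,c_j]$ to which (4) applies, and put $Y_J=E_jU_J$. This function depends only on $X_b$. Since $X_{a-1}\subseteq\mathrm{co}(J)$ and $X_c\subseteq W_c$, we have
$$E_{X_{a-1}}Y_J\le A|J|^\alpha M_{X_{a-1}},\qquad Y_{[c,c]}\le M_{X_c}.$$
Let $\lambda=1/(\sqrt kAL^\alpha)$ and $\tilde Y_J=Y_J\,\mathbf 1[M_{X_c}\le\lambda\text{ for all }c\in[c_0,b]]$. Then $\|\tilde Y_{[c,c]}\|^2\le\lambda\varepsilon_0$. If $J$ and $J'$ are the left and right halves of a block, then $\tilde Y_{J\cup J'}\le\tilde Y_J+\tilde Y_{J'}$ and
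$$\langle\tilde Y_J,\tilde Y_{J'}\rangle\le A|J|^\alpha\lambda\,E\tilde Y_J\le A^2|J|^{2\alpha}\lambda\varepsilon_0.$$
Bisecting $J_i$ repeatedly and using $\alpha\ge3/4$, we obtain
$$\|\tilde Y_{J_i}\|^2\le\lambda\varepsilon_0\Bigl(L+A^2L^{2\alpha}\sum_{s\ge1}2^{s(1-2\alpha)}\Bigr)\le4\lambda\varepsilon_0A^2L^{2\alpha}=4k^{-3/2}B.$$

Let $H$ be the event that some $M_{X_c}$ exceeds $\lambda$. Outside $H$ we have $Y_{J_i}=\tilde Y_{J_i}$. Doob's maximal inequality gives $\Pr[H]\le\varepsilon_0/\lambda=B/\sqrt k$. As $H$ depends only on $O_{c_j}$,
$$\sum_{i\le j}E[Y_{J_i}^2\mathbf 1_H]\le E[Z\mathbf 1_H]\le\Pr[H]+E(Z-1)_+\le2B/\sqrt k.$$
This proves (6).

The functions $E_jU_i-E_{i-1}E_jU_i$, for $i\le j$, are martingale differences along the sets $X_{c_i}$. They are therefore orthogonal, and each has norm at most $\|E_jU_i\|$. Hence, for $s\le j$,
$$\Bigl\|\sum_{i\le s}(E_jU_i-E_{i-1}E_jU_i)\Bigr\|^2\le6B/\sqrt k.\tag{7}$$

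*Compare two sides of a cut:* Let $h=\lceil k^{7/8}\rceil$ and $s=\max(q-h,0)$. Suppose for now that $s>0$. In this phase, $i$ ranges over $[1,s]$ and $j$ over $[s+1,q]$. Put
$$V=\sum_iE_sU_i,\quad V'=\sum_jE_sU_j,\quad\bar V=\sum_iE_{i-1}E_sU_i,\quad\bar V'=\sum_jE_jE_sU_j.$$
The spans of $J_i$ and $J_j$ intersect inside $O_{c_s}$. So $\langle V,V'\rangle=\sum_{i,j}E[U_iU_j]\le k^{-2}B$ by (5). Also $\|V\|^2,\|V'\|^2\le2B$. By (7) and its mirror image, $\|V-\bar V\|^2$ and $\|V'-\bar V'\|^2$ are at most $6B/\sqrt k$. The Cauchy–Schwarz inequality now gives
$$\langle\bar V,\bar V'\rangle=O(k^{-1/4}B).$$

Let $F_{ij}=E_{i-1}E_jU_i$ and $F'_{ij}=E_{i-1}E_jU_j$. By (1), $\langle\bar V,\bar V'\rangle=\sum_{i,j}\langle F_{ij},F'_{ij}\rangle$. The set $X=O_{c_{i-1}}\cap O_{c_j}$ lies in the cores of both $J_i$ and $J_j$, so
$$E|F_{ij}-gM_X|\le e_i,\qquad E|F'_{ij}-gM_X|\le e_j.$$
Since $0\le F_{ij}\le1$, it follows that $\|F_{ij}\|^2\le\langle F_{ij},F'_{ij}\rangle+e_i+e_j$. Summing and using (b), we get
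$$\sum_{i,j}\|F_{ij}\|^2=O(k^{-1/4}B).$$
For each of the $h$ values of $j$ we have $E_{i-1}E_qU_i=E_qF_{ij}$. Consequently,
$$\Bigl\|\sum_{i\le s}E_{i-1}E_qU_i\Bigr\|^2\le k\sum_{i\le s}\|E_{i-1}E_qU_i\|^2\le\frac kh\sum_{i,j}\|F_{ij}\|^2=O(k^{-1/8}B).\tag{8}$$

*Collect the terms:* By (8) and by (7) with $j=q$, we have $\|E_q\sum_{i\le s}U_i\|^2=O(k^{-1/8}B)$. This is trivially true for $s=0$ as well. By (5),
$$\Bigl\|\sum_{s<i\le q}U_i\Bigr\|^2\le hB/k+k^{-2}B=O(k^{-1/8}B).$$
Thus $\|E_q\sum_{i\le q}U_i\|^2=O(k^{-1/8}B)$. The mirror image of this bound covers the terms with $i>q$. □

PROOF (THEOREM 3.1). We introduce a potential whose change between consecutive scales controls both (a) and (b). For a block $J$, let
$$u_J=E_{\mathrm{co}(J)}U_J,\qquad\gamma_J=\frac{u_J}{|J|M_{\mathrm{co}(J)}},\qquad\Psi_J=(1+\gamma_J)u_J,$$
where $0/0=0$. By (3), $0\le\gamma_J\le1$ and $0\le E\Psi_J\le2\varepsilon|J|$.

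*Treat one block:* Let $I$ be a block whose length is a positive power of $k$. Split it into $J_1,\dots,J_k$ of equal length, and put $\Delta_I=E_{\mathrm{co}(I)}\sum_i\Psi_{J_i}-\Psi_I$. Fix the symbols on $\mathrm{co}(I)$ and use the notation of Lemma 3.2 with $A=\alpha=1$. Expanding the squares verifies the identity
$$\Delta_I=(1+2\gamma_I)\,E(Z-U_I)+\frac{|I|}k\sum_iE\bigl[M_{\mathrm{co}(J_i)}(\gamma_{J_i}-\gamma_I)^2\bigr].$$
Both terms are nonnegative, and $Z-U_I=(Z-1)_+$.

Suppose $\Delta_I\le k^{-3}B$. Then (a) holds. For $g=\gamma_I|I|/k$, Cauchy–Schwarz gives $\sum_ie_i\le\sqrt{B\Delta_I}$, so (b) holds too. Since $P_I\le E_0Z$ and $Q_I\le E_kZ$, the lemma bounds $\|P_I\|^2+\|Q_I\|^2$ by $O(k^{-1/8}B)$. If instead $\Delta_I>k^{-3}B$, this quantity is at most $2B\le2k^3\Delta_I$. Averaging over the symbols on the core, we obtain
$$\chi(I)\le O(k^{-1/8}\varepsilon|I|)+2k^3E\Delta_I.\tag{9}$$

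*Sum over the scales:* Cut $G$ into intervals of length $k^{k^4}$ and a shorter remainder. Every $L$-partition refines this one. The blocks in the remainder contribute at most $2\varepsilon|G|/k$ to $\sum_I\chi(I)$.

Outside the remainder, the sum of $E\Delta_I$ over the blocks of all $k^4$ scales telescopes. It is at most $\sum_{c\in G}E\Psi_{[c,c]}\le2\varepsilon|G|$. By (9), the average of $\sum_I\chi(I)$ over the scales is therefore $O(k^{-1/8}\varepsilon|G|)$. Each partition has at most $2|G|/k$ blocks. As $\varepsilon\le2\rho$, a suitable $k=O(\eta^{-56})$ gives both claims. □

## 4. Repertoires with a Prescribed Failure Rate

The following inequality is the source of both the lower and the upper bound on $\mathrm{opt}(S,\varphi)$.

**Theorem 4.1.** *There is an absolute constant $\beta>0$ such that the following holds for all sufficiently large $t$, with $\delta=(\ln t)^{-\beta}$. Every $D\subseteq\Sigma^\ell$ with $|D|\le\sigma^r/(\delta t)$ satisfies*
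$$\mathrm{fail}(D)\ge\exp\bigl(-(1+\delta)|D|p\bigr).$$

To find unmatched strings, we extend a random string block by block and condition on avoiding a match in each block. The danger is that this conditioning steers the string toward later matches. The next lemma shows that it does not when $\sum\chi(I)$ is small.

**Lemma 4.2.** *Let $0<\eta\le1/10$, and let an interval $G$ be partitioned into blocks $I_j=[c_{j-1}+1,c_j]$, $1\le j\le h$. Write $E_j=E_{O_{c_j}}$, and let $U_j,P_j,Q_j$ belong to $I_j$ in the standard family. Let $f$ depend only on $O_{c_0}$, with $0\le f\le1/\eta$ and $Ef=1$. Put $f_j=E_jf$. Then there is a function $w\ge0$ such that*

(i) *$Ew\ge1-18\eta^{-3}\sum_j\chi(I_j)$;*

(ii) *$w=0$ if some $P_j>\eta$, and otherwise $w\le f\prod_j\frac{1-U_j}{1-P_j}$;*

(iii) *$E[wF]\le E[(f_{j-1}+\eta)F]/(1-\eta)$ for every $F\ge0$ that depends only on the span of $I_j$;*

(iv) *$E_hw\le f_h+\eta$.*

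PROOF. *Construct the density:* Let $K_j=(1-U_j)/(1-P_j)$ if $P_j\le\eta$, and $K_j=1$ otherwise. Starting with $w_0=f$, define
$$v_j=w_{j-1}K_j\,\mathbf 1[P_j\le\eta],\qquad w_j=v_j\min\Bigl(1,\frac{f_j+\eta}{E_jv_j}\Bigr),\qquad w=w_h,$$
where the minimum is $1$ if $E_jv_j=0$. The function $w_j$ depends only on positions up to $c_j+r-1$. Its marginal $a_j=E_jw_j$ satisfies $a_j\le f_j+\eta\le2/\eta$. Properties (ii) and (iv) follow.

Given all positions up to $c_{j-1}+r-1$, the conditional mean of $K_j$ is $1$. So $(w_j)$ is a supermartingale. For $F$ as in (iii), this gives
$$E[wF]\le E[w_jF]\le\frac{E[w_{j-1}F]}{1-\eta}=\frac{E[a_{j-1}F]}{1-\eta},$$
which proves (iii).

*Bound the lost mass:* The indicator in $v_j$ removes the mass
$$Ew_{j-1}-Ev_j=E\bigl[a_{j-1}\mathbf 1[P_j>\eta]\bigr]\le2\eta^{-3}\chi(I_j).\tag{10}$$
To bound $Ev_j-Ew_j$, we use the potential $\Phi_j=\|(a_j-f_j)_+\|^2$, for which $\Phi_0=0$. Since $a_j=\min(E_jv_j,f_j+\eta)$,
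$$\Phi_j+2\eta(Ev_j-Ew_j)\le\|(E_jv_j-f_j)_+\|^2.\tag{11}$$

Put $y=E_j(a_{j-1}-f_{j-1})$ and $\xi=E_j(a_{j-1}(K_j-1))$. We have $f_j=E_jf_{j-1}$ by (1), and $E_jv_j\le E_j(w_{j-1}K_j)=E_j(a_{j-1}K_j)$. Thus $E_jv_j-f_j\le y+\xi$.

The function $y$ depends only on $\mathrm{co}(I_j)$. Moreover $E_{j-1}\xi=0$, because $E_{j-1}K_j=1$. Hence $\xi$ is orthogonal to $y_+$, and Jensen's inequality yields
$$\|(y+\xi)_+\|^2\le\|y_++\xi\|^2=\|y_+\|^2+\|\xi\|^2\le\Phi_{j-1}+\|\xi\|^2.$$
Finally, $|K_j-1|\le2(U_j+P_j)$. This implies $|\xi|\le(4/\eta)(Q_j+E_jP_j)$, so $\|\xi\|^2\le32\eta^{-2}\chi(I_j)$. Summing (11) over $j$ gives
$$\sum_j(Ev_j-Ew_j)\le16\eta^{-3}\sum_j\chi(I_j).$$
Together with (10), this proves (i). □

PROOF (THEOREM 4.1). Let $0<\eta\le1/10$, $t\ge t_0(\eta)$ and $\varepsilon\le1/(\eta t)$. We prove
$$\mathrm{fail}(D)\ge\exp\bigl(-(1+O(\eta))\rho n\bigr).\tag{12}$$
The theorem follows by taking $\eta$ to be a small constant multiple of $\delta$. Indeed, $\rho n\le|D|p$, and $t_0(\eta)=\exp(\eta^{-O(1)})$ is at most $t$ if $\beta$ is small and $t$ is large.

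*Cross one interval:* Let $|G|\ge t_0(\eta)$ and $x=\rho|G|\le3\eta^{-3}$. Choose a partition of $G$ that meets the bound of Theorem 3.1. It has at most $\eta|G|$ blocks, so (2) gives $\sum_jEP_j=\sum_jEU_j\le(1+\eta)x$.

Apply Lemma 4.2 and put $\Lambda=\sum_jP_j/(1-\eta)$. By (i) and (ii),
$$Ew\ge1-\eta\min(1,x),\qquad f\cdot\mathbf 1[\text{no match in }G]\ge we^{-\Lambda}.\tag{13}$$
We have $f_{j-1}=1$ as soon as $c_{j-1}-c_0\ge r-1$. The earlier blocks contain fewer than $2r$ windows in total. Thus (iii) gives
$$E[w\Lambda]\le(1+O(\eta))\,(x+2r\varepsilon/\eta),\tag{14}$$
and the term $2r\varepsilon/\eta$ can be omitted if $f=1$.

If $\rho n\le\eta^{-3}$, take $G=[1,n]$ and $f=1$. By Jensen's inequality,
$$\mathrm{fail}(D)\ge E[we^{-\Lambda}]\ge Ew\cdot\exp(-E[w\Lambda]/Ew),$$
and (12) follows from (13) and (14).

*Concatenate intervals:* Now let $\rho n>\eta^{-3}$. As $\rho\le1/(\eta t)\le1$, we can partition $[1,n]$ into intervals $G$ with $\eta^{-3}\le\rho|G|\le3\eta^{-3}$. Each has length at least $\eta^{-2}t$. In particular $n>t+1$, so $t=r$ and $r\varepsilon\le1/\eta$. For such an interval, (14) becomes $E[w\Lambda]\le(1+C\eta)x$ with an absolute constant $C$, and (iv) gives $E_hw\le1+\eta$.

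Let $F_c$ be the probability, given the symbols on $O_c$, that there is no match in $[1,c]$. Call $\lambda$ *attained at $c$* if $\Pr[F_c\ge\lambda]\ge\eta$. The value $1$ is attained at $0$.

Suppose that $\lambda$ is attained at $a-1$, and let $G=[a,b]$ be the next interval. Let $H$ be the event $F_{a-1}\ge\lambda$, and use $f=\mathbf 1_H/\Pr[H]$. Then $F_{a-1}\ge\lambda\eta f$, so (13) yields
$$F_b=E_{O_b}\bigl(F_{a-1}\mathbf 1[\text{no match in }G]\bigr)\ge\lambda\eta\,E_{O_b}(we^{-\Lambda}).$$
Put $x'=(1+C\eta)x/(1-5\eta)$ and $\tilde w=w\,\mathbf 1[\Lambda\le x']$. Markov's inequality gives $E\tilde w\ge(1-\eta)-(1-5\eta)=4\eta$. Since $E_{O_b}\tilde w\le2$, we have $E_{O_b}\tilde w\ge\eta$ with probability at least $\eta$. Hence $\lambda\eta^2e^{-x'}$ is attained at $b$.

By induction, $\mathrm{fail}(D)=EF_n$ is at least the product of $\eta^3e^{-x'}$ over all intervals. Each interval has $x\ge\eta^{-3}$, so $\eta^3e^{-x'}\ge e^{-(1+O(\eta))x}$. This proves (12). □

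**Corollary 4.3.** *For sufficiently large $t$, every $D\subseteq\Sigma^\ell$ satisfies $\mathrm{fail}(D)\ge e^{-|D|p}-2\delta$.*

PROOF. In the range of Theorem 4.1, use $e^{-x}-e^{-(1+\delta)x}\le\delta$. Outside that range, $|D|p\ge1/(2\delta)$ and thus $e^{-|D|p}\le2\delta$. □

By the symmetry of matching, $|\mathrm{CONT}(S,r)|=\sigma^\ell\,\mathrm{fail}(S)$. So Theorem 4.1 also limits how many detectors a self-set can eliminate. We now use the theorem in both roles.

**Theorem 4.4.** *Fix $\varphi\in(0,1)$. Let $t\to\infty$ and $p\to0$, and let $S\subseteq\Sigma^\ell$ be any self-set with $|S|=O(\sigma^r/t)$. Then*
$$\mathrm{opt}(S,\varphi)=(1+o(1))\,\frac{\ln(1/\varphi)}p.$$

PROOF. The lower bound follows from Corollary 4.3. For the upper bound, we repeatedly add the member of $\mathrm{CONT}(S,r)$ that matches the most strings not yet matched. This set is nonempty by Theorem 4.1.

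Let $R\ne\emptyset$ be the set of strings matched so far, and let $\vartheta(d)$ be the fraction of $R$ that $d$ matches. Put $N'=\lfloor\sigma^r/(\delta t)\rfloor-|S|$, so that $|S|=o(N')$. Draw $N'$ strings independently and uniformly from $R$, and call the resulting set $T$. Applying Theorem 4.1 to $S\cup T$ and averaging over $T$, we obtain
$$\sigma^{-\ell}\sum_{d\in\mathrm{CONT}(S,r)}(1-\vartheta(d))^{N'}\ge\exp\bigl(-(1+\delta)(|S|+N')p\bigr).$$
Hence some $d\in\mathrm{CONT}(S,r)$ has
$$\vartheta(d)\le(1+\delta)(1+|S|/N')\,p=(1+o(1))p.$$

If the current failure rate is $\mu$, adding this detector lowers it by at least
$$p-p^2/2-(1-\mu)(1+o(1))p=p(\mu-o(1)).$$
The error term does not depend on $R$, and the bound also holds for $R=\emptyset$. After $N$ steps, the failure rate is therefore at most $(1-p)^N+o(1)$. □

The greedy choice in this proof need not be efficient. When $|S|p$ is bounded, we can replace it by the following procedure. Here $k$ is given by Theorem 3.1 for the value $\eta=\Theta(\delta)$ used above.

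```
Procedure GENERATE-DETECTOR(S, r)
    choose L uniformly from {k, k^2, ..., k^(k^4)}
    draw d[1 ... r-1] uniformly
    for each block [a,b] of the L-partition of [1,n], from left to right, do
        draw d[a+r-1 ... b+r-1] uniformly
        if d matches a string of S in [a,b] then draw these symbols once more
        if d still matches a string of S in [a,b] then stop without output
    output d
```

**Theorem 4.5.** *Let $t\to\infty$, $p\to0$ and $|S|p=O(1)$. After preprocessing in time $O(|S|\ell r|\Sigma|)$, each run of the procedure takes time $O(\ell r)$. The outputs of $N$ independent runs form a set $D\subseteq\mathrm{CONT}(S,r)$ with expected failure rate at most $e^{-Np}+o(1)$.*

PROOF. As in [3], we store the substrings of $S$ for each window in a prefix tree. Each window is then tested in time $O(r)$.

Apply Lemma 4.2 to the $L$-partition of $[1,n]$, with $f=1$ and with $S$ in the role of the repertoire. Given $L$, the output has density $\prod_j(1-U_j)(1+P_j)$ with respect to the uniform distribution. By (ii), this is at least $w'=w\prod_j(1-P_j^2)$. By (iii) and (i),
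$$Ew'\ge Ew-\sum_jE[wP_j^2]\ge1-20\eta^{-3}\sum_j\chi(I_j).$$
Since $\rho n\le|S|p=O(1)$, Theorem 3.1 shows that the average of $Ew'$ over $L$ is $1-o(1)$.

For a string $s$, let $\pi(s)$ be the average over $L$ of $E[w'\,\mathbf 1[m\text{ matches }s]]$. One run outputs a detector that matches $s$ with probability at least $\pi(s)$. Summing (iii) over the blocks and using (2), we get $\pi(s)\le(1+O(\eta))p$ for every $s$. The average of $\pi(s)$ over all $s$ is at least $(1-o(1))(p-p^2/2)$. Hence $\pi(s)\ge(1-o(1))p$ for all but a fraction $o(1)$ of the strings. The expected failure rate is at most the average of $e^{-N\pi(s)}$, which is at most $e^{-Np}+o(1)$. □

## 5. Complete Repertoires

At failure rate zero, neither the counting bound nor random generation gives the right order of magnitude.

**Theorem 5.1.** *There are absolute constants $\alpha<1$ and $C$ such that, for all $\sigma$, $\ell$ and $r$ with $t\ge2$,*
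$$\frac{\sigma^r}{20\,(t+1)^\alpha}\ \le\ \mathrm{opt}(\emptyset,0)\ \le\ C\,\frac{\sigma^r\ln^{3/2}t}{\sqrt t}.$$

In particular, every self-set smaller than the left-hand side admits a detector, however long the strings are.

For the lower bound we use a second match family. Let $\Gamma_c$ indicate that *every* string that agrees with $m$ on $O_c$ is matched by $D$ in $[1,c]$, with $\Gamma_0=0$. The *crossing family* is
$$U_{[a,b]}=(1-\Gamma_{a-1})\Gamma_b.$$
These functions depend only on the spans and are subadditive. Suppose that $\Gamma_{c-1}=0$. Then some string agrees with $m$ on $O_{c-1}$ and is unmatched in $[1,c-1]$. We can change its position $c+r-1$ so that it agrees with $m$ on all of $W_c$. If also $\Gamma_c=1$, this string is matched in window $c$, and so is $m$. Thus Definition 2.2 is satisfied.

**Lemma 5.2.** *There are absolute constants $\alpha\in[3/4,1)$ and $A\in[1,2]$ such that the crossing family satisfies (4) for every block whose length is a power of two.*

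PROOF. Let $k\ge8$ be a sufficiently large constant power of two. Define $\alpha$ by $k^{\alpha-1}=1-k^{-3}$, and put $A=k^{1-\alpha}$. For lengths up to $k$, the claim follows from (3).

Suppose that $I=[a,b]$, of length $kL$, is a shortest counterexample. Fix symbols on its core for which (4) fails. In the notation of Lemma 3.2,
$$(1-k^{-3})B<EU_I\le EZ\le B.$$

*Apply the lemma:* We have $(Z-1)_+\le Z-U_I$ and $E(Z-U_I)\le k^{-3}B$, so (a) holds. For $g=AL^\alpha$, the minimality of $I$ gives $\sum_ie_i=B-EZ$, so (b) holds.

Put $f=1-\Gamma_{a-1}$ and $f'=\Gamma_b$. With the core fixed, these functions depend on disjoint sets of free positions. Thus $Ef\cdot Ef'=EU_I>B/2$. For large $k$ and every $j$, Lemma 3.2 yields
$$\|E_jf\|^2\,\|E_jf'\|^2=\|E_jU_I\|^2\le\|E_jZ\|^2<Ef\cdot Ef'/100.$$
So for each $j$ we have $\|E_jf\|^2<Ef/10$ or $\|E_jf'\|^2<Ef'/10$. The first alternative fails for $j=0$, and the second fails for $j=k$. Hence some $i\in[1,k]$ satisfies
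$$\|E_{i-1}f'\|^2<Ef'/10\qquad\text{and}\qquad\|E_if\|^2<Ef/10.$$

*Locate the crossing:* Let $Y$ indicate that $U_j=1$ for some $j<i$, and let $Y'$ indicate the same for some $j>i$. The function $Y$ depends only on positions up to $c_{i-1}+r-1$. Given these positions, $f'$ has conditional mean $\psi=E_{i-1}f'$. Distinguishing the cases $\psi\ge1/2$ and $\psi<1/2$, we get
$$E[YU_I]\le2E[ff'\psi]+2E[Y(1-\psi)]=2Ef\cdot\|\psi\|^2+2E[Y(1-f')].$$
Since $Y(1-f')\le Z-U_I$, the right-hand side is at most $EU_I/5+2k^{-3}B$. The mirror argument gives the same bound for $E[Y'U_I]$. Finally, $U_I\le YU_I+U_i+Y'U_I$, so
$$\tfrac35EU_I\le B/k+4k^{-3}B.$$
This contradicts $EU_I>B/2$. □

PROOF (THEOREM 5.1). *Prove the lower bound:* Split an arbitrary block $I$ according to the binary expansion of its length. Lemma 5.2 gives
$$EU_I\le\frac{2\varepsilon|I|^\alpha}{1-2^{-3/4}}\le5\varepsilon|I|^\alpha\le5\varepsilon(t+1)^\alpha.$$
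If $D$ is complete, then $\Gamma_n=1$. In the $(r-1)$-partition of $[1,n]$, let $I=[a,b]$ be the first block with $E\Gamma_b>1/2$. Then $E\Gamma_{a-1}\le1/2$. Either $|I|=r-1$, in which case $\Gamma_{a-1}$ and $\Gamma_b$ are independent, or $b=n$. In both cases $EU_I\ge1/4$, and the lower bound follows.

*Choose an unavoidable set of chunks:* For the upper bound we may assume that $t$ is large, because $\sigma^r$ detectors always suffice. We use only the windows $W_1,\dots,W_t$, which all contain $[t,r]$. A *chunk* is one of these windows together with an assignment of symbols to it.

Let $\nu:\Sigma\to\{-1,0,1\}$ take each of the values $\pm1$ on exactly $\lfloor\sigma/2\rfloor$ symbols. Put $z=2\sqrt{t\ln t}$, $\kappa=2z/(t-1)$ and
$$V_c=-z+\kappa(c-1)+\sum_{i\in W_c\setminus[t,r]}\nu(m[i]).$$
The value $V_c$ is determined by the chunk of $m$ in $W_c$, and $|V_{c+1}-V_c|\le3$. So every string has $V_1>0$, or $V_t<0$, or $|V_c|\le3$ for some $c$.

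By Hoeffding's inequality, there are at most $2\sigma^r/t^2$ chunks of the first two kinds. We spend one detector on each of them. It remains to find few strings that together contain all chunks of the third kind.

*Pack the chunks into detectors:* Say that a chunk in $W_c$ precedes a chunk in $W_{c'}$ if $c<c'$ and they agree on $W_c\cap W_{c'}$. This relation is transitive, because the intersection of two windows lies in every window between them. The chunks of a chain all occur in a single string.

By Dilworth's theorem [19], a finite partial order can be covered by as many chains as its largest antichain has elements. It therefore suffices to bound an antichain $\mathcal A$ of chunks of the third kind. No string contains two members of $\mathcal A$, so $|\mathcal A|\sigma^{-r}$ is the probability that $m$ contains one.

We read $m$ on a growing interval $X$, starting with $X=[t,r]$. Call a member of $\mathcal A$ *live* if no symbol read so far contradicts it. We maintain the invariant that the window of every live chunk contains $X$.

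Suppose that $|X|<r$. There cannot be both a live chunk whose window starts at $\min X$ and one whose window ends at $\max X$. Their windows would intersect exactly in $X$, so the chunks would be comparable. Hence we can extend $X$ by one position on a suitable side and keep the invariant.

After $t-1$ steps we have $X=W_\tau$, where $\tau-1$ is the number of steps to the right. A member of $\mathcal A$ that occurs in $m$ stays live, so its window is $W_\tau$. Therefore
$$|\mathcal A|\le\sigma^r\Pr[|V_\tau|\le3].$$

*Bound the probability:* The sum $V_\tau$ starts at $-z$. Each step adds $0$ or $\kappa$, depending on the earlier symbols, and then adds the $\nu$-value of a fresh uniform symbol. For $|\omega|\le1$, the characteristic function $\theta$ of this $\nu$-value satisfies $0\le\theta(\omega)\le1-\omega^2/4$.

Let $\zeta_s$ be the characteristic function of the sum after $s$ steps. Then $|\zeta_s(\omega)|\le\theta(\omega)(|\zeta_{s-1}(\omega)|+\kappa|\omega|)$, and so
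$$|\zeta_{t-1}(\omega)|\le e^{-(t-1)\omega^2/4}+\kappa|\omega|\min(t,4/\omega^2).$$
Esseen's concentration inequality [20] gives $\Pr[|V|\le3]=O\bigl(\int_{-1}^1|Ee^{\mathrm i\omega V}|\,d\omega\bigr)$ for every real random variable $V$. Hence
$$\Pr[|V_\tau|\le3]=O(t^{-1/2}+\kappa\ln t)=O(t^{-1/2}\ln^{3/2}t),$$
which completes the proof. □

Random generation falls short of this bound. Let $\ell=2r$, and draw $N\le\sigma^r/8$ detectors independently and uniformly. For large $r$, their failure rate has mean at least $e^{-2Np}$. Replacing one detector changes it by at most $p$, so its variance is at most $Np^2$. Since $Np\le\frac15\ln(1/p)$ for large $r$, Chebyshev's inequality shows that the repertoire is complete with probability at most $Np^2e^{4Np}=o(1)$.

## 6. Conclusions

The estimate $\ln(1/\varphi)/p$ was originally derived from an independence assumption. We have proved that it is the asymptotically optimal number of $r$-contiguous detectors for every self-set of size $O(\sigma^r/t)$, and an asymptotic lower bound for all self-sets. For perfect coverage, in contrast, careful placement saves a polynomial factor.

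These results concern uniformly distributed test strings, and the error term $(\ln t)^{-\beta}$ decreases very slowly. They do not exclude useful savings for short strings. Two questions remain open. The first is the exact exponent of $t$ in Theorem 5.1, which is at least $1/2$ and bounded away from $1$. The second is how large the self-set may be in Theorem 4.4. Some restriction is necessary, because by Theorem 5.1 a self-set of size $\sigma^r/t^{1/2-o(1)}$ can eliminate every detector.
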